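# Self-healing distributed optimization and support-vector-machines over dynamic balanced directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether agents whose links never stop switching can learn an exact classifier from arbitrarily corrupted memory, without chattering and without storing one another's data. We show that they can. For an $m$-dimensional problem and any integer $k\ge1$, we give time-invariant, locally Lipschitz dynamics with $(k+3)m+2$ states per agent. Over switching weight-balanced digraphs, they converge to the optimizer from every initial state at rate $O(t^{-k})$. Persistent disturbances of size $\delta$ leave an error of $O(\delta^{k/(k+1)})$, and a fault-free run converges exponentially. We also prove that the usual designs cannot achieve this. A linear protocol with the same exactness needs $(n-1)m$ states at each of the $n$ agents. In a continuous protocol whose states converge, any two agents can infer all local gradients.

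## I. Introduction

A distributed support-vector-machine (D-SVM) trains one classifier while the samples stay where they were collected. In a network that runs for a long time, links switch, agents come and go, and registers get corrupted. Following [1], we call an algorithm *self-healing* if it reaches the exact optimizer from every initial state. A time-invariant algorithm with this property recovers from any transient fault without being told of it.

Early D-SVM methods exchange support vectors [2], which discloses samples. Among the methods that exchange processed information, fixed penalties leave a bias [3]. Diminishing stepsizes [4] remove the bias, but respond more slowly the later a fault occurs. Sign-based couplings [5] are prone to chattering. Doostmohammadian, Aghasi, Charalambous and Khan [6] therefore proposed Lipschitz gradient-tracking dynamics over switching weight-balanced digraphs (WB-digraphs). Like other exact constant-gain methods for switching graphs [7]–[10], these dynamics rely on a conserved sum, and an error in that sum is never corrected.

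Proportional-integral schemes [11], [12] and the methods of [1] do forget their initial state. However, their equilibria depend on the Laplacian, so each switch starts a new transient. They are exact when the Laplacian is constant or converges [1, Remark 5]; see [13] for a survey of the corresponding averaging filters. In a discrete, synchronous model, Di Luna and Viglietta [14] obtain self-stabilization on undirected dynamic networks. Their agents store history trees, which grow with $n$ and contain every input value.

In this paper, we obtain self-healing under persistent switching with a number of states that does not depend on $n$. All agents run the same dynamics, with no identifiers and no clock. Theorem 2 gives
$$|x_i(t)-x^*|\le C_\Lambda(1+t)^{-k}+C\delta^{k/(k+1)} \tag{1}$$
uniformly over switching signals, initial states of size at most $\Lambda$, and disturbances of small size $\delta$. To our knowledge, no earlier continuous, time-invariant protocol with such memory is self-healing on these networks, even for averaging. Theorems 3 and 4 explain why: such a protocol must be nonlinear, and some of its internal states must keep moving after its outputs have converged.

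We use several known ideas. The Lyapunov function in Lemma 3 is that of Gauthier, Hammouri and Othman [15]. Observers with dynamically updated gains appear in [16], [17], and dead zones are classical in adaptive control. Lemma 7 is an estimate of Landau–Kolmogorov type. The splicing argument in Theorem 3 follows the lower bounds for silent stabilization in [18], and a related obstruction for first-order dynamics is in [19].

Section II collects facts on switching digraphs, and Section III states the problem. Section IV presents the dynamics, whose convergence is proved in Section V. Section VI gives the lower bounds, Section VII treats an SVM example, and Section VIII concludes.

## II. Preliminaries on Switching Digraphs

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. A stacked vector $v=[v_1;\dots;v_n]$ has mean $\bar v$ and disagreement $\tilde v_i=v_i-\bar v$. Let
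$$(Lv)_i=\sum_j w_{ij}(t)(v_i-v_j),$$
and let $\Phi(t,s)$ be the transition matrix of $\dot v=-Lv$. Differential inequalities hold almost everywhere.

**Assumption 1.** The weights are nonnegative and piecewise continuous, with $\sum_jw_{ij}=\sum_jw_{ji}\le1$. For some $\tau\ge1$, we have $\Phi_{ij}(t+\tau,t)\ge1/(2n)$ for all $i,j,t$.

Balance makes $\Phi$ doubly stochastic. The last condition holds for some $\tau$ whenever the WB-digraphs are uniformly jointly strongly connected with nonzero weights bounded below, because consensus is then uniformly exponential [20]. It implies $\Phi_{ij}(t,s)\ge1/(2n)$ for all $t\ge s+\tau$. Put $\lambda=(\ln2)/\tau$.

**Lemma 1.** *The seminorm $N(v)=N_t(v)=\sup_{s\ge t}e^{\lambda(s-t)}|\Phi(s,t)\tilde v|$ satisfies $|\tilde v|\le N(v)\le2|\tilde v|$. Along $\dot v=-Lv+y$,*
$$\tfrac{d}{dt}N(v)\le-\lambda N(v)+2|\tilde y|. \tag{2}$$

*Proof.* The matrix $\Phi(t+\tau,t)$ is the average of $\mathbf 1\mathbf 1^\top/n$ and a stochastic matrix, so it contracts $|\tilde v|$ by a factor $1/2$. This gives the two bounds. By definition,
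$$N_{t+h}(\Phi(t+h,t)v)\le e^{-\lambda h}N_t(v)\le\max\{|\tilde v|,\,N_{t+h}(\Phi(t+h,t)v)\}.$$
Since $\Phi(t+h,t)=I+O(h)$, the seminorm is Lipschitz in $t$. The left inequality and variation of constants give (2). ∎

## III. Problem Statement

Agent $i$ knows a cost $f_i:\mathbb R^m\to\mathbb R$, and the agents seek the minimizer $x^*$ of $F=\frac1n\sum_if_i$.

**Assumption 2.** Each $\nabla f_i$ is $\gamma$-Lipschitz, and $\|\nabla f_i(x)\|\le G+D\|\nabla F(x)\|$ for all $x$. The function $F$ is convex, and for some $\mu>0$ we have $F(x)-F(x^*)\ge\mu\|x-x^*\|^2$ when $\|x-x^*\|\le1$.

This covers all problems with Lipschitz gradients and strongly convex $F$, with $G\ge\max_i\|\nabla f_i(x^*)\|$. It also covers the smoothed D-SVM of [6], which is not strongly convex in the offset $\nu$. For samples $\chi_{ij}$, labels $l_{ij}=\pm1$ and feature map $\phi$, that problem has $x=[\omega;\nu]$ and
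$$f_i(x)=\|\omega\|^2+\frac{C_0}{\beta}\sum_j\log\big(1+e^{\beta(1-\varphi_{ij}^\top x)}\big),\qquad \varphi_{ij}=l_{ij}[\phi(\chi_{ij});1]. \tag{3}$$

**Lemma 2.** *If both labels occur in the network, the costs (3) satisfy Assumption 2 with $D=1$ and $G=2C_0\max_i\sum_j\|\varphi_{ij}\|$.*

*Proof.* The Hessians are bounded. The regularizer is common to all agents and each loss gradient has norm at most $G/2$, so $\|\nabla f_i-\nabla F\|\le G$. The function $F$ is coercive because both labels occur. Its Hessian is positive definite because the last entry of each $\varphi_{ij}$ is nonzero. ∎

With equal weight matrices, and in the variable $z_i=y_i-\nabla f_i(x_i)$ (see [21]), the dynamics of [6] are
$$\dot x_i=-(Lx)_i-\alpha(\nabla f_i(x_i)+z_i),\qquad \dot z=-L\big(z+[\nabla f_i(x_i)]_{i=1}^n\big). \tag{4}$$
The mean $\bar z$ is constant, so a consensus equilibrium solves $\nabla F(x)=-\bar z(0)$. Exactness thus requires $\bar z(0)=0$. The start $y(0)=0$ prescribed in [6] meets this only if the initial gradients sum to zero.

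Our task is to restore $\bar z=0$ from any state. A constant leak on $z$ would bias the result, since the individual $z_i$ must tend to the generally nonzero values $-\nabla f_i(x^*)$.

## IV. Proposed Algorithm: Dynamics and Auxiliary Results

Fix $k\ge1$ and put $c_l=\binom{k+1}{l}$. Let $\operatorname{sat}_b$ clip each coordinate to $[-b,b]$, and let $\operatorname{dz}_b(v)=v-\operatorname{sat}_b(v)$. Agent $i$ stores $x_i,z_i,r_i^0,\dots,r_i^k\in\mathbb R^m$, a gain $\varepsilon_i\in[0,\theta]$ with $\theta\le1$, and a radius $b_i\in[0,K]$. Superscripts on $r$ are indices. The agent computes its input and its *alarm*,
$$g_i=\operatorname{sat}_G(\nabla f_i(x_i)),\qquad a_i=\min\{1,(\max_l|r_i^l|-\rho)_+\},$$
and runs
$$\dot x_i=-(Lx)_i-\alpha(\nabla f_i(x_i)+z_i), \tag{5a}$$
$$\dot z_i=-(L(z+g))_i+\operatorname{dz}_{b_i}(r_i^0-z_i), \tag{5b}$$
$$\dot r_i^0=-(L(r^0+g))_i-\varepsilon_i^{k+1}r_i^k, \tag{5c}$$
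$$\dot r_i^l=-(Lr^l)_i+r_i^{l-1}-c_l\varepsilon_i^{k+1-l}r_i^k,\qquad 1\le l\le k, \tag{5d}$$
$$\dot\varepsilon_i=-(L\varepsilon)_i+\kappa(\theta^2a_i-\varepsilon_i^2), \tag{5e}$$
$$\dot b_i=-(Lb)_i-b_i+K\varepsilon_i^k. \tag{5f}$$
The right-hand side is locally Lipschitz, has linear growth, and preserves the ranges of $\varepsilon_i$ and $b_i$.

The register $r^0$ is a second copy of the tracker, and (5d) integrates it $k$ times. Mixing keeps the disagreement in this chain bounded, while an error in the mean grows like $t^k$. The error eventually raises an alarm, which switches on the correcting gain $\varepsilon$. An alarm can come arbitrarily late and can disturb $r^0$ considerably. The dead zone shields $z$ from this disturbance, because $b_i$ is essentially a local upper bound on the error of $r_i^0$.

We allow an additive measurable disturbance of norm at most $\delta$ in every equation of (5), provided that $\varepsilon_i$ and $b_i$ stay in their ranges. This models errors in messages and gradients.

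Until Theorem 2, we study (5b)–(5f) under Assumption 1, for an **arbitrary** measurable input with $|g|\le G$. The parameters are chosen in the order $\kappa,\theta,\rho,K,\alpha$. The positive constants $C,c$ may change from line to line. They never depend on the switching signal, the input, the initial state or the disturbance. In this section they depend only on $n,m,k,\tau,G$.

Let $\hat r$ solve (5c)–(5d) with $\varepsilon=0$, no disturbance and zero initial state. Thus $\hat r^0$ is the correctly initialized tracker. Each $\hat r^l$ has zero mean, and Lemma 1 gives $|\hat r|\le C$ by induction on $l$. Define
$$q=r-\hat r,\qquad R_l=\bar q^{\,l}=\bar r^{\,l}.$$
For a scalar $\epsilon>0$, let
$$P_R(s)=\sum_{l=0}^kR_l\frac{(-s)^{k-l}}{(k-l)!},\qquad V(R,\epsilon)=\int_0^\infty e^{-\epsilon s}\|P_R(s)\|^2ds.$$

**Lemma 3.** *The quantity $\epsilon V$ lies between two constant multiples of $\sum_l\epsilon^{-2(k-l)}|R_l|^2$. Also $-C_kV/\epsilon\le\partial_\epsilon V\le0$ for some $C_k\ge1$. For constant $\epsilon$, the system $\dot R_l=R_{l-1}-c_l\epsilon^{k+1-l}R_k$, with $R_{-1}=0$, satisfies $\dot V\le-\epsilon V$.*

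*Proof.* Substitute $s\to s/\epsilon$. Then $\epsilon V$ and $-\epsilon^2\partial_\epsilon V$ become fixed positive definite forms in $(\epsilon^{l-k}R_l)_l$, which proves the first two claims.

For the last claim we may take $m=1$. Let $(AR)_l=R_{l-1}$ and $\mathsf e^\top R=R_k$. Then $P_R(s)=\mathsf e^\top e^{-As}R$, so $V=R^\top SR$ with
$$\epsilon S+A^\top S+SA=\mathsf e\mathsf e^\top.$$
Hence $A-S^{-1}\mathsf e\mathsf e^\top=-\epsilon I-S^{-1}A^\top S$ has characteristic polynomial $(s+\epsilon)^{k+1}$. Comparing coefficients gives $(S^{-1}\mathsf e)_l=c_l\epsilon^{k+1-l}$. It follows that $\dot V=-\epsilon V-R_k^2$. ∎

Fix $0<\kappa\le1/(2(n+1)C_k)$. Since $0\le\varepsilon_i\le n\bar\varepsilon$, averaging (5e) gives
$$-\kappa n\bar\varepsilon^2-\delta\le\dot{\bar\varepsilon}-\kappa\theta^2\bar a\le-\kappa\bar\varepsilon^2+\delta. \tag{6}$$
Call a compact time interval *regular* if $\bar\varepsilon>0$ and $\delta\le\frac\kappa2\bar\varepsilon^{k+1}$ throughout it.

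**Lemma 4.** *On a regular interval $[s,t]$, we have $\dot{\bar\varepsilon}\ge-\bar\varepsilon^2/(2C_k)$. Where all alarms vanish, $\dot{\bar\varepsilon}\le-\kappa\bar\varepsilon^2/2$. Moreover,*
$$\int_s^t|\tilde\varepsilon|\le C\theta\Big(1+\int_s^t\bar\varepsilon\Big). \tag{7}$$

*Proof.* The first two claims follow from (6). Also by (6), the forcing in (5e), including the disturbance, has norm at most
$$n\kappa\theta^2\bar a+C\bar\varepsilon^2\le n\dot{\bar\varepsilon}+C\bar\varepsilon^2.$$
Insert this in (2) and integrate, using $\bar\varepsilon\le\theta$ and $N(\varepsilon)\le2\theta$. ∎

The next lemma shows that unequal gains do not destroy stability. On a regular interval, write $V=V(R,\bar\varepsilon)$ and
$$u=\sqrt{\bar\varepsilon V},\qquad Y=\sum_{l=0}^k(\lambda/4)^lN(q^l),\qquad U=u+Y,\qquad Z=\sqrt V+Y.$$
Lemmas 1 and 3 give $|R|\le Cu$ and $|r|\le C(1+U)$.

**Lemma 5.** *There is a constant $U_0>0$ such that, for small enough $\theta$ and large enough $\rho$, the following hold on every regular interval.*

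*(i) There is a Lipschitz function $\Omega$ with $e^{-2}Z^2\le\Omega\le Z^2$ such that $\dot\Omega\le-cU^2$ wherever $U\ge U_0$.*

*(ii) If $U(s)\le U_0$, then $|r|<\rho$ from time $s$ to the end of the interval.*

*Proof.* With $p=k+1-l$, we have
$$\varepsilon_i^pr_i^k-\bar\varepsilon^pR_k=(\varepsilon_i^p-\bar\varepsilon^p)R_k+\varepsilon_i^p(\tilde q_i^k+\hat r_i^k),\qquad |\varepsilon_i^p-\bar\varepsilon^p|\le C\bar\varepsilon^{p-1}|\tilde\varepsilon|.$$
Since $\delta\le\bar\varepsilon^{k+1}$, it follows, with $q^{-1}=0$, that
$$\dot q_i^l=-(Lq^l)_i+q_i^{l-1}-c_l\bar\varepsilon^{k+1-l}R_k+\Delta_i^l,\qquad |\Delta^l|\le C\bar\varepsilon^{k-l}\big(|\tilde\varepsilon|u+\bar\varepsilon(Y+1)\big).$$
Apply Lemma 3 to the mean of this equation and Lemma 1 to its disagreement. By Lemma 4, the variation of $\bar\varepsilon$ adds at most $\bar\varepsilon V/2$ to $\dot V$. We obtain
$$\tfrac d{dt}\sqrt V\le(C|\tilde\varepsilon|-\bar\varepsilon/4)\sqrt V+C\sqrt{\bar\varepsilon}\,(Y+1), \tag{8}$$
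$$\dot Y\le-\tfrac\lambda2Y+C|\tilde\varepsilon|u+C\bar\varepsilon(Y+1). \tag{9}$$
For small $\theta$, the term $-\lambda Y/2$ absorbs the other multiples of $Y$. Adding (8) and (9) therefore gives
$$\dot Z\le(C_1|\tilde\varepsilon|-\bar\varepsilon/8)Z-c(\bar\varepsilon\sqrt V+Y)+C\sqrt{\bar\varepsilon}. \tag{10}$$
Where all alarms vanish, $\dot{\bar\varepsilon}\le0$. There we may multiply (8) by $\sqrt{\bar\varepsilon}$ before adding, which gives
$$\dot U\le(C_1|\tilde\varepsilon|-\bar\varepsilon/4)U+C\bar\varepsilon. \tag{11}$$
By (7), we can decrease $\theta$ so that $\int_s^t(C_1|\tilde\varepsilon|-\bar\varepsilon/8)\le1$ on every regular interval $[s,t]$.

For (i), let
$$\psi(t)=\max_{s\le t}\int_s^t(C_1|\tilde\varepsilon|-\bar\varepsilon/8),$$
where $s$ ranges over the given interval. Then $0\le\psi\le1$ and $\dot\psi\ge C_1|\tilde\varepsilon|-\bar\varepsilon/8$. Put $\Omega=e^{-2\psi}Z^2$. We have $Z(\bar\varepsilon\sqrt V+Y)\ge U^2/2$ and $Z\sqrt{\bar\varepsilon}\le U$. Hence (10) yields $\dot\Omega\le-cU^2+CU$, and a large $U_0$ gives (i).

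For (ii), Grönwall's inequality applied to (11) gives $U(t)\le eU_0+C$ as long as $|r|\le\rho$. Choose $\rho$ so large that $U\le eU_0+C$ implies $|r|<\rho$. Then $|r|$ cannot reach $\rho$. ∎

We fix such $\theta$ and $\rho$, with $\rho$ also exceeding the bound on $|\hat r|$. From now on, constants may depend on the parameters already fixed.

## V. Proof of Convergence

We first bound the chain. We then show that a small gain certifies a small error, that the gain is small often, and that each agent holds a local certificate.

**Lemma 6.** *There is $\delta_0>0$ such that $|r(t)|\le C+Ce^{-ct}|r(0)|$ whenever $\delta\le\delta_0$.*

*Proof.* Suppose $|r(t)|>\rho+1$. Let $s$ be the least time such that $|r|\ge\rho+1$ on $[s,t]$. Then $s=0$ or $|r(s)|=\rho+1$. On $[s,t]$ some alarm equals one, so
$$\dot{\bar\varepsilon}\ge\kappa\theta^2/n-\kappa\theta\bar\varepsilon-\delta.$$
Let $\varepsilon_*=\theta(1-e^{-\kappa\theta})/(2n)$ and $\delta_0=\frac\kappa2\min\{\theta^2/n,\varepsilon_*^{k+1}\}$. If $t\ge s+1$, then $\bar\varepsilon\ge\varepsilon_*$ on $[s+1,t]$, and this interval is regular.

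On it, Lemma 5(ii) forces $U>U_0$. Since $\bar\varepsilon\ge\varepsilon_*$, the quantities $\Omega$, $U^2$ and $|q|^2$ are comparable. By Lemma 5(i), $|q|$ decays exponentially there. On $[s,s+1]$, linear growth gives $|r|\le C(1+|r(s)|)$. The claim follows. ∎

Let $\delta\le\delta_0$, and let the initial state have norm at most $\Lambda$. Then $|r|\le C$ after time $t_0=C\log(2+\Lambda)$. In the next three lemmas, $T$ is any number with
$$T\ge1,\qquad \delta\le\tfrac\kappa2T^{-k-1}, \tag{12}$$
and constants do not depend on $T$. Put $h=\bar\varepsilon+1/T\le2$. By (6), $\frac d{dt}(1/h)\le1/2$, so
$$h(s)\le2h(t)\ \text{ for } t-1/h(t)\le s\le t,\qquad h(s)\ge h(t)/2\ \text{ for } t\le s\le t+1. \tag{13}$$

**Lemma 7.** *For $t\ge t_0+T$, we have $|R_l(t)|\le Ch(t)^{k-l}$ for all $l$, and $|q^0(t)|\le Ch(t)^k$.*

*Proof.* Let $H=1/h(t)\in[1/2,T]$. On $[t-H,t]$, the bound on $r$ together with (12) and (13) gives $|\dot R_l-R_{l-1}|\le CH^{l-k-1}$. Integrating the chain backwards from $t$ yields
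$$|R_k(t-s)-P_{R(t)}(s)|\le C,\qquad 0\le s\le H.$$
Since $R_k$ is bounded, the polynomial $s\mapsto P_{R(t)}(Hs)$ is bounded by $C$ on $[0,1]$. Its degree is at most $k$, so its coefficients are bounded. This is the first claim.

Lemma 1 on the same interval gives $|\tilde q^0(t)|\le Ce^{-\lambda H}+CH^{-k-1}\le CH^{-k}$. Adding the bound on $R_0$ proves the second claim. ∎

**Lemma 8.** *There is a constant $B$ such that every closed interval of length $BT$ in $[t_0+T,\infty)$ contains a time at which $\bar\varepsilon\le1/T$.*

*Proof.* Suppose $\bar\varepsilon>1/T$ on the whole interval, which is then regular. At its left end $h\le2\bar\varepsilon$, so Lemmas 3 and 7 give $\bar\varepsilon V\le C$. Since $Y\le C$, we have $\Omega\le CT$ there.

By Lemma 5(i), $U\le U_0$ at some time within $CT$ of the left end. By Lemma 5(ii), all alarms vanish from then on, so $\dot{\bar\varepsilon}\le-\kappa\bar\varepsilon^2/2$. After a further time $2T/\kappa$ we have $\bar\varepsilon\le1/T$. For large $B$, this is a contradiction. ∎

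Lemma 7 involves the mean gain, which no agent knows. The following local version holds because the radius and the error travel through the network by the same kernel $\Phi$.

**Lemma 9.** *For large enough $K$, all $i$ and all $t\ge t_0+T+\tau+1$,*
$$|q_i^0(t)|\le b_i(t)+CT^{-k}.$$

*Proof.* Put $s=t-\tau-1$ and
$$J_i=\int_s^t\sum_j\Phi_{ij}(t,\sigma)\,\varepsilon_j(\sigma)^k\,d\sigma.$$
Variation of constants and Lemma 7 give $|q_i^0(t)|\le C(h(s)^k+J_i+\delta)$. For $\sigma\le s+1$ we have $\Phi_{ij}(t,\sigma)\ge1/(2n)$, so Jensen's inequality gives $J_i\ge\frac12\int_s^{s+1}\bar\varepsilon^k$. By (13), $h(s)^k\le C(J_i+T^{-k})$. Therefore
$$|q_i^0(t)|\le C_2(J_i+T^{-k}).$$
The constant $C_2$ does not depend on $K$, which does not appear in (5c)–(5e). Equation (5f) gives $b_i(t)\ge Ke^{-\tau-1}J_i-\delta$. It suffices to take $K\ge C_2e^{\tau+1}$. ∎

We can now show that $z$ approaches the correctly initialized tracker. Since the input is arbitrary, this is also a result on self-healing dynamic average consensus.

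**Theorem 1.** *Let Assumption 1 hold, with $\kappa,\theta,\rho,K$ chosen as above. Let $|g|\le G$ and $\delta\le\delta_0$, and let the initial state of (5b)–(5f) have norm at most $\Lambda$. Then the state is bounded by $C+C\Lambda e^{-ct}$, and for $t\ge t_0=C\log(2+\Lambda)$,*
$$|z(t)-\hat r^0(t)|\le C\big((1+t-t_0)^{-k}+\delta^{k/(k+1)}\big).$$

*Proof.* Let $o=z-\hat r^0$. Let $\Pi_i$ be the coordinatewise projection onto the box with center $q_i^0$ and radius $b_i$. Up to the disturbance,
$$\dot o_i=-(Lo)_i+\Pi_i(o_i)-o_i.$$
The Laplacian term cannot increase the absolute value of an entry that attains $|o|$. Hence
$$\tfrac d{dt}|o|\le-|o|+\max_i|\Pi_i(o_i)|+\delta\le-|o|+|q^0|+|b|+\delta. \tag{14}$$
With Lemma 6, this gives the bound on the state. Enlarge $t_0$ so that $|o|\le C$ after $t_0$.

Let $T$ satisfy (12), and let $t\ge t_0+(B+\tau+3)T$. Lemma 8 gives a time $t_1\in[t-BT,t]$ with $h(t_1)\le2/T$. We show that $o$ is small at $t_1$ and stays small until $t$.

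Put $t_2=t_1-T/2$. By (13), $h\le4/T$ on $[t_2,t_1]$. On this interval, Lemma 7 and (5f) give
$$|q^0(s)|\le CT^{-k},\qquad |b(s)|\le Ke^{-(s-t_2)}+CT^{-k}.$$
Integrating (14) yields $|o(t_1)|\le C(1+T)e^{-T/2}+CT^{-k}\le CT^{-k}$.

On $[t_1,t]$, Lemma 9 shows that each box contains a point of norm at most $CT^{-k}$. Each coordinate of $\Pi_i(o_i)$ lies between the corresponding coordinates of $o_i$ and of that point. So $|\Pi_i(o_i)|\le\max\{|o|,CT^{-k}\}$. The first inequality in (14) now gives $\frac d{dt}|o|\le\delta$ whenever $|o|\ge CT^{-k}$. Consequently
$$|o(t)|\le CT^{-k}+BT\delta\le CT^{-k}.$$

Finally, take
$$T=\min\Big\{\frac{t-t_0}{B+\tau+3},\ \Big(\frac{\kappa}{2\delta}\Big)^{1/(k+1)}\Big\},$$
where the second entry is infinite if $\delta=0$. That entry is at least one. So if $T<1$, then $t-t_0$ is bounded and $|o|\le C$ suffices. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. For each $k\ge1$, there are parameters $\kappa,\theta,\rho,K,\alpha$, depending only on $n,m,k,\tau,\gamma,G,D$, and a constant $\delta_1>0$ with the following properties.*

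*(i) For $\delta\le\delta_1$, every solution of (5) with initial norm at most $\Lambda$ is bounded and satisfies (1). The constant $C$ in (1) does not depend on $\Lambda$. In particular, if $\delta=0$, then $x_i\to x^*$ from every initial state.*

*(ii) If $\delta=0$ and $z,r,\varepsilon,b$ start at zero, then no alarm occurs and $x_i\to x^*$ exponentially.*

*Proof.* Theorem 1 applies in closed loop because $|g|\le G$. Let $\alpha\le1$ and put
$$\eta=|o|+\delta,\qquad \Gamma=\|\nabla F(\bar x)\|,\qquad v_i=\operatorname{sat}_G(\nabla f_i(\bar x)),\qquad \zeta=\hat r^0+\tilde v.$$
Assumption 2 gives $|g-v|\le C|\tilde x|$ and $|\nabla f_i(\bar x)-v_i|\le D\Gamma$.

Consider the stacked vector $[\nabla f_i(x_i)+z_i]_{i=1}^n$. Its mean is within $C(|\tilde x|+|o|)$ of $\nabla F(\bar x)$, and its disagreement is at most $C(\Gamma+|\zeta|+|\tilde x|+|o|)$. Also, $\zeta$ has zero mean and
$$\dot\zeta=-L\zeta-L(g-v)+\dot{\tilde v},\qquad |\dot{\tilde v}|\le C|\dot{\bar x}|.$$
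Lemma 1 yields, with constants independent of $\alpha$ and $\mu$,
$$\tfrac d{dt}N(x)\le-\lambda N(x)+C\alpha\big(\Gamma+N(\zeta)+N(x)\big)+C\eta,$$
$$\tfrac d{dt}N(\zeta)\le-\lambda N(\zeta)+C_3N(x)+C\alpha\Gamma+C\eta.$$
Let $W=N(\zeta)+(2C_3/\lambda)N(x)$. For small $\alpha$,
$$\dot W\le-\tfrac\lambda4W+C\alpha\Gamma+C\eta,\qquad \tfrac d{dt}F(\bar x)\le-\alpha\Gamma^2+C\alpha\Gamma W+C\Gamma\eta.$$
Put $E=F(\bar x)-F(x^*)+W^2$. After decreasing $\alpha$ once more, Young's inequality gives
$$\dot E\le-\tfrac\alpha2\Gamma^2-\tfrac\lambda4W^2+C\eta^2/\alpha.$$

Fix this $\alpha$, and let $d=\|\bar x-x^*\|$. Convexity and Assumption 2 give
$$\mu\min\{d^2,d\}\le F(\bar x)-F(x^*)\le\Gamma d.$$
Hence $\Gamma^2\ge c\min\{F(\bar x)-F(x^*),1\}$, and
$$\dot E\le-c\min\{E,1\}+C\eta^2. \tag{15}$$

Theorem 1 gives $\eta\le C_\Lambda(1+t)^{-k}+C\delta^{k/(k+1)}$. For small $\delta_1$, the last term of (15) is below $c/2$ after a time bounded in terms of $\Lambda$. Thus $E\le C_\Lambda$ always, and $E\le1$ after a further such time. From then on (15) is linear, which gives
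$$E\le C_\Lambda(1+t)^{-2k}+C\delta^{2k/(k+1)}.$$
Since $|x_i-x^*|\le C\sqrt E$ when $E\le1$, claim (i) follows.

In case (ii), $|\hat r|<\rho$, so the solution has $r=\hat r$, $\varepsilon=b=0$ and $z=\hat r^0$. Then $\eta=0$ in (15). ∎

**Remark 1.** Each parameter only has to be small enough or large enough, given the previous ones. One choice therefore serves all $n$ below a known bound. The dynamics are time-invariant, so Theorem 2 applies afresh after any memory fault, change of data, arrival or departure that preserves the assumptions. The recovery bound does not depend on when the event occurs.

**Remark 2.** The exponent $k$ in Theorem 1 is exact for these dynamics. Take $m=1$, $g=0$, $\delta=0$ and $z_i(0)=r_i^0(0)=\sigma$ for a small $\sigma>0$, with all other states zero. Then $r_i^l=\sigma t^l/l!$ and $z_i=\sigma$ until the first alarm, which comes at a time of order $\sigma^{-1/k}$.

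## VI. Limits of Settling and Linear Protocols

The lower bounds need only connected undirected graphs with all weights equal to $1/n$. The graphs are either constant or switched periodically with dwell times at least one. All these signals satisfy Assumption 1 with a common $\tau$.

In a *protocol*, agent $i$ has a state $\xi_i$ in a closed subset of $\mathbb R^{d_i}$, and its output $x_i$ is determined by its pair $(\xi_i,f_i)$. For each graph, $\dot\xi_i$ is a function of the pairs of $i$ and its neighbors, and is continuous in the states. This function may depend on $i$, on $n$ and on the whole graph. The protocol is *anonymous* if all agents use the same output map and the same function of their own pair and the multiset of their neighbors' pairs.

The costs range over a product $\mathcal F_1\times\dots\times\mathcal F_n$ of families of differentiable convex functions, such that every sum has a unique minimizer. In the *averaging problem*, $f_i=\frac12\|x-p_i\|^2$ with $|p_i|\le1$; these costs satisfy Assumption 2.

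Fix a periodic signal that visits every connected graph. A protocol *settles* at $f$ if some solution under this signal converges. We denote its limit by $\xi^\infty(f)$.

**Theorem 3.** *Let $n\ge4$, and consider a self-healing protocol.*

*(i) Among the problems at which it settles, the limit states and costs of any two agents determine $\nabla f_j(x^*)$ for every $j$.*

*(ii) If it settles at all averaging problems, with $\xi^\infty$ continuous in $p$, then $d_i+d_{i'}\ge(n-2)m$ for all $i\ne i'$.*

*(iii) If it is anonymous and the families $\mathcal F_i$ coincide, it settles only at problems with $\nabla f_j(x^*)=0$ for all $j$.*

*Proof.* The displacement over each dwell interval tends to zero. By continuity, $\xi^\infty(f)$ is therefore an equilibrium for every connected graph.

(i) Call the two agents 1 and 2. Suppose their limit pairs agree for problems $f$ and $f'$. The output of agent 1 shows that both problems have the same minimizer $x^*$.

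For $j>2$, take a path that begins $j,1,2$. In the equilibrium for $f$, replace the pair of agent $j$ by its pair for $f'$. Agents $j$ and 1 now see exactly what they see in the equilibrium for $f'$. All other agents see what they see in the equilibrium for $f$. The spliced state is thus an equilibrium, and self-healing forces $x^*$ to minimize the spliced sum. Hence
$$\nabla f_j'(x^*)=-\sum_{i\ne j}\nabla f_i(x^*)=\nabla f_j(x^*).$$

(ii) Fix $p_1,p_2$. By (i), the map $(p_3,\dots,p_n)\mapsto(\xi_1^\infty,\xi_2^\infty)$ is injective. It is also continuous, so invariance of domain gives the bound.

(iii) Considering all paths shows that each limit pair is at rest whenever its neighbors are the pairs of one or two distinct other agents. So a path carrying the pairs of agents $1,2,\dots,n-1,1$ is an equilibrium. As in (i), this gives $\nabla f_n(x^*)=\nabla f_1(x^*)$. The labeling was arbitrary, so all local gradients are equal. Their sum is zero. ∎

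By (iii), the continued motion of the chain (5d) under switching is unavoidable for an anonymous protocol.

For linear protocols we need no assumption of settling, or even of internal stability. Consider averaging, and put $s_i=(\xi_i,p_i)$ with $\xi_i\in\mathbb R^{d_i}$. A *linear protocol* on a graph $\mathcal G$ has the form
$$\dot s=A_{\mathcal G}s,\qquad A_{\mathcal G}=A_0+\sum_{e\in\mathcal G}A_e,\qquad x_i=H_is_i.$$
Here $A_0$ is block diagonal, $A_e$ reads and writes only the blocks of the endpoints of the edge $e$, and the $p$-rows of all these matrices vanish.

**Theorem 4.** *For $n\ge3$, a self-healing linear protocol has $d_i\ge(n-1)m$ for every $i$. This bound is attained.*

*Proof.* By linearity, the errors $x_i-\bar p$ tend to zero for all $p$, not only for $|p|\le1$. For a finite switching schedule $\sigma$, let $\mathcal K_\sigma$ be the subspace of initial states $s$ whose errors vanish throughout $\sigma$. Let $\mathcal K=\bigcap_\sigma\mathcal K_\sigma$.

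The subspace $\mathcal K$ is invariant under $e^{A_{\mathcal G}t}$ for $t\ge1$, and hence under $A_{\mathcal G}$. Comparing the complete graph with the complete graph minus one edge shows that $\mathcal K$ is invariant under each $A_e$, and then under $A_0$.

We first show that every $p$ occurs in $\mathcal K$. Choose $\sigma$ to minimize $\dim\mathcal K_\sigma$. No continuation of $\sigma$ can shrink this subspace, so the transition matrix of $\sigma$ maps it into $\mathcal K$. That matrix is invertible and $\mathcal K\subseteq\mathcal K_\sigma$, so $\mathcal K_\sigma=\mathcal K$. Now repeat $\sigma$ periodically. The largest error over a period is a seminorm of the state at the start of that period, with kernel $\mathcal K$. These states therefore approach $\mathcal K$. Since $p$ is constant, it lies in the projection of $\mathcal K$ onto the $p$-coordinates.

Next fix $i$ and use the star centered at $i$. Let $\mathcal K'\supseteq\mathcal K$ be the subspace of states $s$ that, for each $j\ne i$, agree on $\{i,j\}$ with some $s^{(j)}\in\mathcal K$. For such a state,
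$$A_{\{i,j\}}s=A_{\{i,j\}}s^{(j)}\in\mathcal K,$$
and $A_0s$ agrees on $\{i,j\}$ with $A_0s^{(j)}\in\mathcal K$. Thus $\mathcal K'$ is invariant under the star dynamics. The vectors $A_{\{i,j\}}s^{(j)}$ and $A_0s^{(j)}$ lie in $\mathcal K$ and have $p=0$, so their outputs vanish. Hence $x_i$ is constant along solutions in $\mathcal K'$. Self-healing then gives $H_is_i=\bar p$ on all of $\mathcal K'$.

Take $s\in\mathcal K$ with $s_i=0$. For $j\ne i$, keep block $j$ and set the other blocks to zero. The resulting state lies in $\mathcal K'$, so $0=p_j/n$. Thus, on $\mathcal K$, the whole vector $p\in\mathbb R^{nm}$ is a linear function of $s_i$. This proves $d_i+m\ge nm$.

To attain the bound, let each agent keep an estimate of every other $p_j$. Run consensus on these estimates, with agent $j$ sending $p_j$ itself. The grounded Laplacians of the finitely many connected graphs are positive definite, so all estimates converge. ∎

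## VII. Example: Nonlinear SVM

Take the costs (3) with the feature map $\phi(\chi)=[\chi_1^2;\chi_2^2;\sqrt2\chi_1\chi_2]$ used in [6], so that $m=4$. Suppose the network has reached the optimizer $x^*$ and one agent then leaves with its data.

Under (4), each remaining agent has $x_i=x^*$ and $z_i=-\nabla f_i(x^*)$. This is an equilibrium on every graph. The classifier never changes, and the withdrawn samples keep their full influence.

Under (5), suppose the remaining network satisfies Assumption 1 and still contains both labels. By Remark 1, it converges to the classifier trained on the remaining data. With $k=2$, this takes 22 states per agent for any network size, and the error is $O(t^{-2})$.

A self-healing protocol that settles would also retrain, but it would disclose samples. Let agent 1 hold samples of both labels, and let another agent $j$ hold a single sample $\chi$ with label $l$. Then
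$$\nabla f_j(x^*)-[2\omega^*;0]=-C_0\,\sigma\,l\,[\phi(\chi);1]\qquad\text{for some }\sigma\in(0,1).$$
The sign of the last entry gives $l$, and division by that entry gives $\phi(\chi)$. By Theorem 3(i), the limit states and costs of any two agents determine both.

## VIII. Conclusion and Future Research

We have shown that exact, self-healing optimization over persistently switching WB-digraphs is possible with locally Lipschitz, time-invariant dynamics and a number of states independent of the network size. Every polynomial recovery rate is attainable, and fault-free runs converge exponentially. Linear protocols cannot heal with such memory, and neither can anonymous protocols that settle.

We do not know whether a uniform exponential recovery rate is possible with such memory. Our design uses known bounds on the network size, the mixing time and the gradients, and we have not optimized the constants. We also prove no privacy guarantee for (5). Discrete-time versions, unbalanced digraphs and the unsmoothed hinge loss are further directions.
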